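# FIXED POINTS OF ASYMPTOTICALLY REGULAR MAPPINGS IN $\ell_p$: A LIPSCHITZ BOUND WHICH IS SHARP FOR $2\le p\le 3$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\lambda_p$ be the length of a quarter of the unit circle of $\ell_p^2$, measured in its own norm. We prove that a self-mapping $T$ of a nonempty bounded closed convex subset of $\ell_p$, $1<p<\infty$, has a fixed point if it is uniformly asymptotically regular and the Lipschitz constants of its iterates have lower limit below $\lambda_p$. Pointwise asymptotic regularity suffices if the upper limit is below $\lambda_p$. The number $\lambda_p$ exceeds the classical bound $2^{1/p}$ and is never less than $\pi/2$. For uniformly asymptotically regular mappings it is the exact threshold when $2\le p\le3$, while the threshold is strictly larger when $p<2$ or $p\ge4$. The existence theorem also holds, with the constant $2$, on weakly compact convex subsets of $c_0$. The same method gives fixed points of asymptotically nonexpansive mappings on weakly compact convex sets in every space at Banach–Mazur distance less than $2$ from $c_0$.

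**AMS Subject Classification:** 47H09, 47H10, 46B20

**Key Words:** asymptotically regular mapping, uniformly Lipschitzian mapping, asymptotically nonexpansive mapping, invariant mean, sharp constant

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space, and write $L(T)\in[0,\infty]$ for the Lipschitz constant of a mapping $T:C\to C$. We call $T$ *asymptotically regular* if
$$\|T^{n+1}x-T^nx\|\to0\qquad\text{for every }x\in C, \tag{1.1}$$
and *uniformly asymptotically regular* if (1.1) holds uniformly on bounded sets. It is *asymptotically nonexpansive* if $\limsup_n L(T^n)\le1$ (see [7]).

Convergence theorems for hybrid projection methods usually assume that a fixed point exists. Tang, Chang, Liu and Liu [13] assume this together with either uniform asymptotic regularity or a uniform Lipschitz bound on the iterates. We ask when these last two conditions force a fixed point to exist.

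In 1973, Goebel and Kirk [8] proved that, on a bounded closed convex subset of a uniformly convex space, $T$ has a fixed point if $\sup_nL(T^n)$ is close enough to $1$. Baillon [2] gave a fixed point free mapping of the Hilbert ball with $\sup_nL(T^n)\le\pi/2$. In 1987, Lin [10] showed that uniform asymptotic regularity alone is not sufficient. For asymptotically regular mappings of bounded closed convex subsets of $\ell_p$, the classical sufficient condition is
$$\liminf_n L(T^n)<2^{1/p}. \tag{1.2}$$
See Górnicki [9] for Hilbert space and Domínguez Benavides and Xu [5] for $\ell_p$.

In 2026, Ma [11] and D. and M. Tingley [14] showed that $\pi/2$ is the exact threshold for uniformly Lipschitzian mappings in Hilbert space. Ma's proof repeatedly replaces an invariant mean by one of smaller radius about its barycenter, using a length estimate which is exact for a quarter circle.

In this paper we obtain exact thresholds outside Hilbert space. The relevant constant is
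$$\lambda_p=\frac1p\int_0^1\big(u^{1-p}+(1-u)^{1-p}\big)^{1/p}\,du, \tag{1.3}$$
the length of a quarter of the unit circle of $\ell_p^2$. It tends to $2$ as $p\to\infty$, whereas the bound in (1.2) tends to $1$. Theorem 3.1 proves existence below $\lambda_p$. Theorem 3.2 shows that, for uniformly asymptotically regular mappings, this is optimal when $2\le p\le3$ and is not optimal when $p<2$ or $p\ge4$. Corollary 3.2 extends the theorems of Maurey [12] and of Borwein and Sims [3] on $c_0$ from nonexpansive to asymptotically nonexpansive mappings.

The scheme of improving a mean by a length estimate is due to Ma, and our extremal mapping builds on Baillon's. In the existence proof the barycenter is replaced by a finite-valued approximation of the weak limit, and orthogonality is replaced by a splitting of the tail of a vector into two disjoint parts.

## 2. Preliminaries

Let $1<p\le\infty$, and let $E$ be the $\ell_p$-sum of a sequence of finite-dimensional normed spaces. For $p=\infty$ we mean the $c_0$-sum, and we put $\lambda_\infty=2$. The projection $Q_j$ deletes the first $j$ components. A nonempty closed convex set $C\subset E$ is *admissible* if its intersection with every closed ball is weakly compact. This is automatic for $p<\infty$.

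A *mean* on a set is a finitely additive probability measure on all its subsets. We identify it with a functional on bounded functions, so the means form a weak\* compact set. A mean $\mu$ on $C$ is *bounded* if some bounded set has measure one. Then $\mu(f)$ is defined whenever $f$ is bounded on bounded sets.

**Lemma 2.1.** *Let $1<p<\infty$ and $\rho>0$.*

*(i) A path in the closed first quadrant of $\ell_p^2$ which joins the two axes and stays in $\{\|z\|_p\ge\rho\}$ has length at least $\lambda_p\rho$. If equality holds, it lies on the circle of radius $\rho$.*

*(ii) $\lambda_p\ge\pi/2$, with equality only for $p=2$ (see [1], [6]). Also $2^{1/p}<\lambda_p$ and $2^{1-1/p}\le\lambda_p\le2$.*

*Proof.* (i) Every norm on the plane has the form $\int|\langle z,\omega\rangle|\,d\nu(\omega)$, with $\nu$ an even positive measure on the Euclidean circle. Here $\nu$ has full support, since a strictly convex norm is not linear on any open sector.

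Reflect the path in both axes. The resulting closed curve is four times as long, and its convex hull contains the disc of radius $\rho$. The variation of $\langle\cdot,\omega\rangle$ along it is at least twice the width of this hull in the direction $\omega$. Along the circle the variation is exactly twice the width of the disc. Integration gives the inequality. If the path leaves the disc, the comparison is strict on an open set of directions.

(ii) Parametrize the unit circle by the polar angle, and let $p^*$ be the conjugate exponent. The tangent $z'$, turned through a right angle, is a multiple of the norming functional of $z$. Thus $\|z'\|_{p^*}=|\det(z,z')|=\|z\|_2^2$. Since
$$\|z'\|_p\|z'\|_{p^*}\ge\|z'\|_2^2\ge\|z\|_2^2,$$
we get $\|z'\|_p\ge1$. Equality everywhere forces $\|z\|_2$ to be constant. The other bounds follow by comparing the arc with its chord, and each half of the arc with its coordinate increments. □

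**Lemma 2.2.** *Let $K\subset E$ be nonempty and weakly compact.*

*(i) Given $j$ and $\varepsilon>0$, there are a weakly open set $W\supset K$ and a mapping $P:E\to K$ with finite range such that $\|x-Px\|\le\|Q_jx\|+\varepsilon$ on $W$.*

*(ii) If $\mu$ is a mean on $K$ and $1\le q<\infty$, then $\lim_j\sup_{l>j}\mu(\|(Q_j-Q_l)x\|^q)=0$.*

*Proof.* (i) For $y\in K$ choose $l\ge j$ with $\|Q_ly\|<\varepsilon/2$. On the weakly open set $\{x:\|(I-Q_l)(x-y)\|<\varepsilon/2\}$ we have $\|x-y\|\le\|Q_jx\|+\varepsilon$. Finitely many of these sets cover $K$.

(ii) On weakly continuous functions, $\mu$ is represented by a Radon measure $\nu$ on $K$. As $Q_j-Q_l$ has finite rank, the supremum is at most $\int\|Q_jx\|^qd\nu$. This tends to zero by dominated convergence. □

Let $S$ be a family of self-mappings of $C$ and $\Lambda$ a mean on $S$. For a mean $\mu$ on $C$, a mapping $P:C\to C$ and $\tau\in[0,1]$, put
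$$x_\tau=(1-\tau)Px+\tau x,\qquad \mu_{P,\tau}(f)=\Lambda_U\,\mu_x\big(f(Ux_\tau)\big). \tag{2.1}$$
The subscripts $U$ and $x$ indicate the variables of integration. All the existence results rest on the next lemma.

**Lemma 2.3.** *Let $C$ be admissible and $A\subset C$ nonempty, closed and convex. Suppose that the members of $S$ are $k$-Lipschitz, where $0<k<\lambda_p$, and that $\{Ux:U\in S\}$ is bounded for some $x$. Let $\mathcal M$ be a nonempty set of bounded means on $C$ such that every $\mu\in\mathcal M$ satisfies:*

*(M1) $\mu(f\circ U)=\mu(f)$ for $U\in S$ and all $f$ which are Lipschitz on bounded sets;*

*(M2) $\mu(C\cap W)=1$ for every weakly open $W\supset A$;*

*(M3) $\mu_{P,\tau}\in\mathcal M$ for every $\tau$ and every $P:C\to A$ with finite range.*

*Then there are $z\in A$ and a mean in the weak\* closure of $\mathcal M$ which gives positive measure to every ball about $z$.*

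*Proof.* For $p<\infty$ put $q=p$ and $\kappa=k/\lambda_p$. For $p=\infty$ choose a finite $q\ge1$ such that $\kappa:=2^{1/q}k/2<1$. Define
$$\chi(\mu)=\lim_j\mu(\|Q_jx\|^q)^{1/q}.$$

(I) *Improving a mean.* Let $\mu\in\mathcal M$ and $\rho>\chi(\mu)$. Take a weakly compact $K\subset C$ with $\mu(K)=1$. If $W\supset K\cap A$ is weakly open, then (M2), applied to $W\cup(E\setminus K)$, shows that $W$ has measure one. In particular $K\cap A\neq\emptyset$. Lemma 2.2(i), applied to $K\cap A$, gives $P:C\to A$ with finite range such that
$$\mu(\|x-Px\|^q)^{1/q}\le\rho. \tag{2.2}$$
We claim that
$$\chi(\mu_{P,\tau})\le\kappa\rho\quad\text{for some }\tau. \tag{2.3}$$

On bounded functions $y:S\times K\to E$ define
$$\begin{aligned}
N(y)^q&=\lim_j\Lambda_U\,\mu_x(\|Q_jy\|^q),\\
\alpha(y)^q&=\lim_j\Lambda_U\lim_l\mu_x(\|(Q_j-Q_l)y\|^q),\\
\beta(y)^q&=\Lambda_U\lim_l\mu_x(\|Q_ly\|^q).
\end{aligned}$$
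All limits are monotone, and $N,\alpha,\beta$ are seminorms by Minkowski's inequality. The vectors $(Q_j-Q_l)y$ and $Q_ly$ have disjoint supports. Hence
$$N^p=\alpha^p+\beta^p\quad(p<\infty),\qquad \max(\alpha,\beta)\le N\le(\alpha^q+\beta^q)^{1/q}\quad(p=\infty).$$

Put $y_\tau(U,x)=Ux_\tau$. Then $N(y_\tau)=\chi(\mu_{P,\tau})$, and (2.2) gives
$$N(y_\tau-y_{\tau'})\le k\rho|\tau-\tau'|.$$
For each $U$ the mapping $UP$ has finite range, so $\beta(y_0)=0$. By (M1),
$$\mu(\|(Q_j-Q_l)Ux\|^q)=\mu(\|(Q_j-Q_l)x\|^q),$$
so $\alpha(y_1)=0$ by Lemma 2.2(ii).

For $p<\infty$, the path $(\alpha(y_\tau),\beta(y_\tau))$ therefore joins the axes of $\ell_p^2$ and has length at most $k\rho$. Lemma 2.1(i) gives (2.3). For $p=\infty$, both $\alpha(y_{1/2})$ and $\beta(y_{1/2})$ are at most $k\rho/2$, and (2.3) follows again.

By (M1) and (2.2), we also have
$$|\mu_{P,\tau}(f)-\mu(f)|\le k\rho\quad\text{for every 1-Lipschitz }f. \tag{2.4}$$

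(II) *Iteration.* Fix $\kappa'\in(\kappa,1)$. Repeating (I), we obtain means $\mu_i\in\mathcal M$ and mappings $P_i$ corresponding to $\rho_i=(\kappa')^i\rho_0$. Let $\mu_\infty$ be a weak\* cluster point of $(\mu_i)$. By (2.2) and (2.4),
$$\mu_\infty\big(\min\{1,\operatorname{dist}(x,P_i(C))\}\big)\le\rho_i+k\sum_{l\ge i}\rho_l\longrightarrow0.$$
Each $P_i(C)$ is finite. Thus every set of positive $\mu_\infty$-measure contains sets of positive measure and arbitrarily small diameter. A nested sequence of such sets determines a point $z\in C$, and every ball about $z$ has positive measure.

If $z\notin A$, some open half-space contains $A$ and misses a ball about $z$. This contradicts (M2), which passes to $\mu_\infty$. □

For the rest of this section $p<\infty$, $\lambda=\lambda_p$ and $m=p-1$. Let $(a(r),b(r))$, $0\le r\le1$, traverse the quarter of the unit circle of $\ell_p^2$ from $(1,0)$ to $(0,1)$ at constant speed $\lambda$. Put
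$$s=\frac{b'(r)}{\lambda},\qquad t=\frac{b(r)}{\lambda r},\qquad Y=\Big(\frac ba\Big)^p .$$
Differentiating $a^p+b^p=1$ gives
$$s^{-p}=1+Y^m. \tag{2.5}$$
So $s$ decreases from $1$ to $0$. Since $t$ is the average of $s$ over $[0,r]$, we have $s\le t\le1$.

Define a mapping of the unit ball of $\ell_p$ into the unit sphere of $\mathbb R\oplus_p\ell_p=\ell_p$ by
$$R(ru)=(a(r),\,b(r)u),\qquad\|u\|=1,\ 0\le r\le1. \tag{2.6}$$
For $p=2$ this is Baillon's mapping. Finally, for $\sigma\ge0$ and $\xi\in\mathbb R$ put
$$D(\sigma,\xi)=|\sigma+\xi|^p-\sigma^p-p\sigma^{p-1}\xi .$$

**Lemma 2.4.** *The mapping $R$ is $3\lambda$-Lipschitz. It is $\lambda$-Lipschitz if*
$$D(s(r),t(r)\xi)\le D(1,\xi)\qquad\text{for all }0<r\le1,\ \xi\in\mathbb R. \tag{2.7}$$
*Conversely, (2.7) holds if $R$ is $\lambda$-Lipschitz on the positive quarter of the unit disc of $\ell_p^2$.*

*Proof.* The mapping $R$ is continuous, and is continuously differentiable for $0<r<1$. Write a direction at $ru$ as $v=cu+g$, where $\sum_i|u_i|^{p-1}\operatorname{sgn}(u_i)g_i=0$. Then $R'(ru)v=(a'c,\lambda(scu+tg))$, so
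$$\lambda^{-p}\|R'(ru)v\|^p=(1-s^p)|c|^p+\|scu+tg\|^p. \tag{2.8}$$
The $p$-th root of the right side is at most $|c|+\|g\|\le3\|v\|$.

By homogeneity, (2.7) gives, for all real $x,y$,
$$|sx+ty|^p+(1-s^p)|x|^p\le|x+y|^p+p(s^{p-1}t-1)|x|^{p-1}\operatorname{sgn}(x)\,y.$$
Take $x=cu_i$, $y=g_i$ and sum. The last terms cancel, so (2.8) is at most $\|v\|^p$.

For the converse, fix $r<1$ and $\xi$. Take $c=1$, $u=(\theta^{1/p},(1-\theta)^{1/p})$ and $g=(\xi u_1,\eta u_2)$, where $\theta\xi+(1-\theta)\eta=0$. The Lipschitz bound and (2.8) give
$$\theta[D(s,t\xi)-D(1,\xi)]+(1-\theta)[D(s,t\eta)-D(1,\eta)]\le0.$$
The second bracket is $O(\theta^2)$. Divide by $\theta$ and let $\theta\to0$. The case $r=1$ follows by continuity. □

**Lemma 2.5.** *Inequality (2.7) holds for $2\le p\le3$. It fails for $1<p<2$ and for $p\ge4$.*

*Proof.* In steps (I) and (II) we assume $2\le p\le3$, so that $1\le m\le2$.

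(I) *For every $r$, either $t\le4/5$ or $t^{10}\le s$.*

Suppose that $Y\ge32$. By (2.5) with the coordinates exchanged, the arc from $(a,b)$ to $(0,1)$ has length at most
$$a(1+Y^{-m})^{1/p}\le a(1+Y^{-1})^{1/p}=Y^{-1/p}\le32^{-1/3}.$$
Hence $\lambda r\ge\pi/2-32^{-1/3}>5/4$, and $t\le4/5$.

On the part of the arc where $Y\le32$, regard $w=1/s$ and $\lambda r$ as functions of $b$. Then
$$\frac{d(\lambda r)}{db}=w,\qquad \frac bw\frac{dw}{db}=m(1-w^{-p})(1+Y).$$
We need $\lambda r\ge bw^{1/10}$. Both sides vanish at $b=0$, so on comparing derivatives it suffices to prove
$$m(1-w^{-p})(1+Y)\le10(w^{9/10}-1). \tag{2.9}$$

For $4\le Y\le32$ we use $w\ge Y^{m/(m+1)}$. The function
$$10\big(Y^{\,0.9m/(m+1)}-1\big)-m(1+Y)$$
is concave in $Y$. It is also concave in $m$, because $0.9\ln Y\le4\le2(m+1)$. At $(m,Y)=(1,4),(2,4),(1,32),(2,32)$ its values are at least $3,2,4,4$, respectively. This proves (2.9) in this range.

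For $Y\le4$ we have $w^p\le1+4^{p-1}\le3^p$. The power mean inequality gives
$$1+Y\le2^{1-1/m}(1+Y^m)^{1/m}=2w(w/2)^{1/m}.$$
As $\ln(w/2)<1$, the expression $m(w/2)^{1/m}$ increases with $m$. The left side of (2.9) is therefore at most $2\sqrt2\,(w^{3/2}-w^{-3/2})$. This function and $10(w^{9/10}-1)$ vanish at $w=1$. Comparison of their derivatives reduces (2.9) to
$$w^{3/5}+w^{-12/5}\le3/\sqrt2\qquad(1\le w\le3).$$
Here the left side is convex in $\ln w$ and is less than $2.01$ at both endpoints.

(II) *Proof of (2.7).* For $\xi\ge0$, the function $D$ is nondecreasing in both arguments, and (2.7) follows. For $\xi=-1/\tau<0$, homogeneity turns (2.7) into
$$t^ph(\sigma\tau)\le h(\tau),\qquad\sigma=s/t\le1,\qquad h(\tau)=|1-\tau|^p-\tau^p+p\tau^{p-1}. \tag{2.10}$$

On $(0,1)$ we have $h'=p[m\tau^{m-1}-\tau^m-(1-\tau)^m]$. Thus $h$ is convex on $[0,1/2]$, and
$$h'(1/3)=p3^{-m}(3m-1-2^m)\ge0.$$
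On $[1/2,1]$ we have $h'/p\ge\tau^{m-1}(1-\tau)-(1-\tau)^m\ge0$. On $[1,\infty)$, convexity of $\tau^m$ gives $h'\ge0$. So $h$ is nondecreasing on $[1/3,\infty)$, and
$$h(\sigma\tau)\le\max\{1,h(\tau)\}.$$

For $\tau\le1/3$,
$$h(\tau)\ge(1-\tau)^p+(3p-1)\tau^p\ge(1-\tau)^p+(2\tau)^p .$$
By Hölder's inequality,
$$h(\tau)^{1/p}\ge\|(1-\tau,2\tau)\|_3\ge(1+2^{-3/2})^{-2/3}>4/5.$$
Hence $h\ge(4/5)^p$ everywhere, and (2.10) holds when $t\le4/5$.

Next we show that $\tau^{p/9}h(\tau)$ is nondecreasing. Only $\tau\le1/3$ needs attention. With $x=(1-\tau)/\tau\ge2$,
$$\tau^{-p}\Big(h+\frac9p\tau h'\Big)=(10p-9)x-x^{p-1}(9-x)+10p-19 .$$
This is positive for $x\ge9$. It is also positive for $2\le x<9$, since then
$$x^{p-2}(9-x)\le(81/4)^{p-2}\,7^{3-p}\le\tfrac{81}4(p-2)+7(3-p)\le10p-9 .$$
Thus $\sigma^{p/9}h(\sigma\tau)\le h(\tau)$. This gives (2.10) when $t^9\le\sigma$, that is, when $t^{10}\le s$. By (I), all cases are covered.

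(III) *The other exponents.* At $r=1$, (2.7) says $|\xi/\lambda|^p\le D(1,\xi)$. The right side is $O(\xi^2)$ as $\xi\to0$, so this fails for $p<2$.

Let $p\ge4$ and $r\to0$. By (2.5), $1-s\sim(\lambda r)^{pm}/p$, and hence $1-t\sim(1-s)/(pm+1)$. Expanding $D$ at $(1,-4)$ gives
$$\frac{D(s,-4t)-D(1,-4)}{p(1-s)}\longrightarrow(3^m+1)\Big(1-\frac4{pm+1}\Big)-4m\ \ge\ \frac9{13}(3^m+1)-4m>0 .$$
So (2.7) fails. □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be an $\ell_p$-sum ($1<p<\infty$) or a $c_0$-sum ($p=\infty$) of finite-dimensional spaces, and let $C\subset E$ be admissible.*

*(i) Let $S$ be a commutative semigroup of $k$-Lipschitz self-mappings of $C$, with $k<\lambda_p$. If $S$ has a bounded orbit, then it has a relatively norm compact orbit.*

*(ii) A mapping $T:C\to C$ with a bounded orbit has a fixed point under either of the following conditions:*

*(a) $T$ is uniformly asymptotically regular and $\liminf_nL(T^n)<\lambda_p$;*

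*(b) $T$ is asymptotically regular and $\limsup_nL(T^n)<\lambda_p$.*

*Proof.* We use Lemma 2.3 with $A=C$.

(I) *Proof of (i).* Since $S$ is commutative, it carries an invariant mean $\Lambda$. Let $\mathcal M$ consist of the bounded $S$-invariant means on $C$. The image of $\Lambda$ on a bounded orbit belongs to $\mathcal M$. Conditions (M1) and (M2) are immediate, and (M3) follows from the invariance of $\Lambda$. We obtain an invariant mean $\mu$ and a point $z$ such that $\mu(B(z,\delta))>0$ for all $\delta>0$, where $B$ denotes a closed ball in $C$. By invariance,
$$\mu(B(Uz,k\delta))\ge\mu(B(z,\delta))\qquad(U\in S).$$
Only finitely many of the balls on the left can be pairwise disjoint. Hence the orbit of $z$ is totally bounded.

(II) *Case (a).* Choose $k<\lambda_p$ and integers $n_1<n_2<\cdots$ such that each $U_i=T^{n_i}$ is $k$-Lipschitz. Let $S=(U_i)$, and let $\Lambda$ be the limit along a free ultrafilter on the indices. For every $l$,
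$$\|U_lU_ix-U_ix\|\to0\quad(i\to\infty),\quad\text{uniformly on bounded sets}. \tag{3.1}$$
Let $\mathcal M$ consist of the bounded means with $\mu(\|U_lx-x\|)=0$ for all $l$. These satisfy (M1) and (M2). By (3.1), $\mathcal M$ is nonempty and satisfies (M3).

Take $z$ and $\mu$ from Lemma 2.3. Each set $\{x:\|U_lx-x\|>\varepsilon\}$ is $\mu$-null, so its complement meets every ball about $z$. Continuity of $U_l$ gives $U_lz=z$. Finally,
$$\|Tz-z\|=\|T^{n_l+1}z-T^{n_l}z\|\to0.$$

(III) *Case (b).* Apply (i) to $S=\{T^n:n\ge n_0\}$, with $n_0$ large. Some sequence $(T^nz)$ has a norm cluster point $y$. For $n\ge n_0$, asymptotic regularity and continuity of $T^n$ give $T^ny=y$. Thus $Ty=T^{n_0+1}y=y$. □

For $1<p<\infty$, let $\Gamma_p$ be the infimum of $\liminf_nL(T^n)$ over all fixed point free, uniformly asymptotically regular self-mappings $T$ of nonempty bounded closed convex subsets of $\ell_p$.

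**Theorem 3.2.** *For $1<p<\infty$ we have $\lambda_p\le\Gamma_p\le3\lambda_p$, and $\Gamma_p=\lambda_p$ if and only if (2.7) holds. Moreover:*

*(i) If $2\le p\le3$, the unit ball of $\ell_p$ admits a fixed point free, uniformly asymptotically regular mapping with $L(T^n)\le\lambda_p$ for all $n$. Thus $\Gamma_p=\lambda_p$, and the constant is optimal in every part of Theorem 3.1.*

*(ii) If $1<p<2$ or $p\ge4$, then $\Gamma_p>\lambda_p$.*

*Proof.* The lower bound is Theorem 3.1. Step (I) constructs the example. Steps (II)–(IV) show that $\Gamma_p=\lambda_p$ implies (2.7). Lemma 2.5 then gives (i) and (ii).

(I) *The example.* Let $V$ be the right shift. With the convention $x_0=0$, define
$$(\Phi x)_i=\Big(\frac{|x_i|^p+|x_{i-1}|^p}2\Big)^{1/p},\qquad T=\Phi R .$$
The mapping $\Phi$ preserves norms, and it is nonexpansive by the triangle inequality in $\ell_p^2$. Since $R$ maps the ball into the sphere and equals $V$ on the sphere,
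$$T^n=(\Phi V)^{n-1}\Phi R,\qquad L(T^n)\le L(R).$$
By Lemma 2.4 this is at most $3\lambda_p$, and it is at most $\lambda_p$ under (2.7).

For $n\ge1$, the $p$-th powers of the coordinates of $T^nx$ form a probability vector $\omega_n\in\ell_1$. We have $\omega_{n+1}=G\omega_n$, where $G=V(I+V)/2$ and $G-I=(V-I)(V+2I)/2$. Using $|u-v|^p\le|u^p-v^p|$ for $u,v\ge0$, we get
$$\|T^{n+2}x-T^{n+1}x\|^p\le\|G^n(G-I)\|_{\ell_1\to\ell_1}\le3\cdot2^{-n}\binom n{\lfloor n/2\rfloor}\to0 .$$
So $T$ is uniformly asymptotically regular. The vector $T^nx$ has norm one and its first $n-1$ coordinates vanish. Hence $T$ has no relatively compact orbit, and in particular no fixed point.

(II) *Normalization.* Suppose that $\Gamma_p=\lambda:=\lambda_p$. For each $i$, choose a fixed point free, uniformly asymptotically regular mapping of a bounded closed convex set $C_i$, with a subsequence of iterates $U^i_1,U^i_2,\dots$ which are $(\lambda+1/i)$-Lipschitz. Put
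$$F^i_N=\{y\in C_i:\|U^i_ny-y\|\le1/N\text{ for }n\le N\},\qquad\delta_i(x)=\sup_N\operatorname{dist}(x,F^i_N).$$
By (3.1), $U^i_n(C_i)\subset F^i_N$ for large $n$. The function $\delta_i$ is finite and 1-Lipschitz on $C_i$. It is positive, since a zero would be fixed by every $U_n^i$, and hence by the mapping itself.

Ekeland's variational principle gives a point at which $\delta_i$ is minimal up to $1/i$ times the distance from that point. After a translation and a dilation we may therefore assume that
$$0\in C_i,\qquad\delta_i(0)=1,\qquad\delta_i(x)\ge1-\|x\|/i\quad(x\in C_i). \tag{3.2}$$
Choose $u^i_N\in F^i_N$ with $\|u^i_N\|\le1+1/N$.

(III) *Passage to the limit.* Let $Z$ be the ultrapower of $\ell_p$ formed from bounded families $y=y(i,n,l,N)$, with norm
$$\|y\|=\lim_i\lim_n\lim_l\lim_N\|y(i,n,l,N)\|.$$
All limits are along a free ultrafilter on $\mathbb N$. The space $Z$ is uniformly convex. Decompose $y=y_0+y_1+y_2+y_3$ by the following weak limits:
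$$y_0+y_1+y_2=\lim_Ny,\qquad y_0+y_1=\lim_l\lim_Ny,\qquad y_0=\lim_n\lim_l\lim_Ny .$$
In $\ell_p$ one has $\lim\|x+v\|^p=\|x\|^p+\lim\|v\|^p$ when $v$ is bounded and tends weakly to zero. Applying this three times gives
$$Z=Z_0\oplus_pZ_1\oplus_pZ_2\oplus_pZ_3.$$

Let $\widetilde C$ consist of the elements represented by families with $y(i,n,l,N)\in C_i$. Put $u=(u^i_N)$. Define $R_1$ and $R_2$ on $\widetilde C$ by applying $U^i_n$ and $U^i_l$, respectively. These mappings are well defined, because comparison with $u_N^i$ gives $\|U_n^i0\|\le\lambda+2$. They are $\lambda$-Lipschitz. The choice of $u$ and (3.1) give
$$R_1u=R_2u=u,\qquad R_1R_2=R_2 .$$

Let $y=u$, or let $y$ lie in the range of $R_1$ or $R_2$. For fixed $i$, its representative lies in each $F^i_{N'}$ along the iterated ultrafilter. Hence $\lim_n\lim_l\lim_N\|y-y_0(i)\|\ge\delta_i(y_0(i))$, and (3.2) gives
$$\|y-y_0\|\ge1. \tag{3.3}$$
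Since $u\in Z_0\oplus Z_3$ and $\|u\|\le1$, it follows that $u$ is a unit vector in $Z_3$.

(IV) *Rigidity.* The path $y(r)=R_2(ru)$ runs from $v:=R_20\in Z_0\oplus Z_2$ to $u$. By (3.3), the planar path
$$\big(\|y_1(r)+y_2(r)\|,\ \|y_3(r)\|\big)$$
joins the axes outside the open unit disc. It is $\lambda$-Lipschitz, so by Lemma 2.1(i) it equals $(a(r),b(r))$.

Since $Z$ is reflexive, $y$ is differentiable almost everywhere, and
$$\lambda^p\ge\|y_0'\|^p+\|(y_1+y_2)'\|^p+\|y_3'\|^p\ge\|y_0'\|^p+|a'|^p+|b'|^p=\|y_0'\|^p+\lambda^p .$$
Thus $y_0$ is constant, and equals $u_0=0$. Also, each of the paths $y_1+y_2$ and $y_3$ has length one and joins zero to a unit vector. By strict convexity both are segments. Therefore $v$ is a unit vector in $Z_2$, and
$$R_2(ru)=a(r)v+b(r)u .$$

Consequently $R_1$ fixes every unit vector $x$ in the positive quadrant spanned by $v$ and $u$. Repeat the argument for the path $R_1(rx)$. It starts at $e:=R_10\in Z_0\oplus Z_1$, and we now use the two components $Z_1$ and $Z_2\oplus Z_3$. We find that $e$ is a unit vector in $Z_1$ and that
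$$R_1(rx)=a(r)e+b(r)x .$$
This is the mapping (2.6) on the positive quarter of the unit disc of $\ell_p^2$. As $R_1$ is $\lambda$-Lipschitz, Lemma 2.4 gives (2.7). □

Since $\lambda_p>\pi/2$ for $p\ne2$, the next theorem shows that asymptotic regularity cannot be omitted from Theorem 3.1(ii) for finite $p\neq2$. Its domain is unbounded.

**Theorem 3.3.** *Let $1<p<\infty$ and $k>\pi/2$. There are an unbounded closed convex set $C\subset\ell_p$ and a fixed point free mapping $T:C\to C$ such that $L(T^n)\le k$ for all $n$ and all orbits are relatively compact.*

*Proof.* (I) *A finite-dimensional retraction.* Fix $\theta>0$ with $k_0:=\pi/2+\theta<k$. Define
$$(f(r),g(r))=\begin{cases}(\theta+\cos k_0r,\ \sin k_0r),&0\le k_0r\le\pi/2,\\ (k_0(1-r),\ 1),&\pi/2\le k_0r\le k_0,\\ (0,\ r),&r\ge1.\end{cases}$$
This curve has Euclidean speed at most $k_0$, and $g(r)\le k_0r$.

For $z\in\mathbb R^d_+$ let $w=(z-\theta)_+$, taken coordinatewise, and $r=\|w\|_2$. Put $y=z-w+g(r)w/r$, where the last term is zero if $r=0$. Obtain $Hz$ from $y$ by replacing $y_1$ with $(y_1^2+f(r)^2)^{1/2}$.

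The mapping $z\mapsto(f(r),y)$ is continuous. It is the identity on the coordinates below $\theta$. On the remaining coordinates its radial and tangential derivatives are orthogonal and have norm at most $k_0$. The final replacement is nonexpansive. So $H$ is $k_0$-Lipschitz for the Euclidean norm.

For $u,v\ge0$ we have
$$\big(\sqrt{u^2+v^2}-\theta\big)_+^2\ge(u-\theta)_+^2+(v-\theta)_+^2.$$
Hence $\|(Hz-\theta)_+\|_2^2\ge g(r)^2+(f(r)-\theta)_+^2\ge1$. Thus $H$ retracts $\mathbb R_+^d$ onto
$$M=\{z\in\mathbb R_+^d:\|(z-\theta)_+\|_2\ge1\}.$$

Let $W$ be the cyclic shift of coordinates. It preserves $M$, so $(WH)^n=W^nH$. A fixed point of $WH$ is a constant vector in $M$, and so has norm at least $\theta\sqrt d$. On the other hand, $\|H0\|_2=1+\theta$ for every $d$.

(II) *The direct sum.* Choose $d_i$ with $2^{-i}\theta\sqrt{d_i}\ge1$, and let $H_i,W_i$ be the corresponding mappings. On the positive cone of $(\sum_i\ell_2^{d_i})_p$ define
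$$(Tx)_i=2^{-i}W_iH_i(2^ix_i).$$
Every iterate is $k_0$-Lipschitz, and
$$\|(T^nx)_i\|_2\le2^{-i}(1+\theta)+k_0\|x_i\|_2.$$
So $T$ is well defined and its orbits are relatively compact. A fixed point would satisfy $\|x_i\|_2\ge1$ for all $i$, which is impossible.

By Dvoretzky's theorem, applied in disjoint finite blocks of coordinates, this sum embeds in $\ell_p$ with distortion less than $k/k_0$. Transferring $T$ by the embedding finishes the proof. □

**Remark.** Several questions are not settled here. We do not compute $\Gamma_p$ outside $[2,3]$, and we do not claim that $2$ is optimal in $c_0$. Theorem 3.1 does not improve (1.2) when only pointwise regularity and only the lower limit are assumed. Theorem 3.3 leaves open whether regularity is needed on bounded domains.

We end with two consequences. The first concerns families of mappings.

**Corollary 3.1.** *Let $E$ be as in Theorem 3.1, and let $C\subset E$ be nonempty, weakly compact and convex. Let $\{T_i\}$ be a commuting family of asymptotically regular self-mappings of $C$. If all finite products of the $T_i$ are $k$-Lipschitz for one $k<\lambda_p$, then the family has a common fixed point.*

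*Proof.* By Theorem 3.1(i) and Zorn's lemma, there is a minimal nonempty compact set $K$ invariant under the family. Each $T_i$ has a fixed point in $K$, namely any cluster point of one of its orbits there. Its fixed points in $K$ form a compact set invariant under the family, which must be $K$. □

The second needs no asymptotic regularity.

**Corollary 3.2.** *Let $E$ be as in Theorem 3.1, and let $X$ be a Banach space whose Banach–Mazur distance from some closed subspace of $E$ is less than $\lambda_p$. Then every asymptotically nonexpansive self-mapping $T$ of a nonempty weakly compact convex set $C\subset X$ has a fixed point. In particular, this holds when $d(X,c_0)<2$.*

*Proof.* Regard $X$ as a subspace of $E$ with an equivalent norm $\|\cdot\|_X$. For some $n_0$ and $k<\lambda_p$, the members of $S=\{T^n:n\ge n_0\}$ are $k$-Lipschitz for the norm of $E$. Let $\Lambda$ be an invariant mean on $S$ given by a Banach limit.

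Let $\mathcal F$ be the set of nonnegative convex Lipschitz functions $f$ on $C$ such that
$$\sup_{x\in C}\big(f(T^nx)-f(x)\big)_+\to0 .$$
By weak compactness and Zorn's lemma, there is a minimal set $A$ among the nonempty common zero sets of subfamilies of $\mathcal F$. Let $\mathcal G\subset\mathcal F$ be a family which defines $A$.

Let $\mathcal M$ consist of the $S$-invariant means on $C$ which vanish on $\mathcal G$. It contains the image of $\Lambda$ on the orbit of any point of $A$, and (M1) is clear. If $W\supset A$ is weakly open, then $C\setminus W$ is covered by finitely many relatively weakly open sets $\{f>c\}$ with $f\in\mathcal G$ and $c>0$. These sets are null, so (M2) holds. If $P$ takes values in $A$, then $f(x_\tau)\le\tau f(x)$ for $f\in\mathcal G$. Together with the definition of $\mathcal F$, this gives (M3).

Lemma 2.3 and step (I) of Theorem 3.1 now give $z\in A$ with a relatively compact orbit. The set $K$ of cluster points of $(T^nz)$ is nonempty and compact. It lies in $A$, and $T^nK=K$ for $n\ge n_0$. Put
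$$g(x)=\max_{y\in K}\|x-y\|_X .$$
For $n\ge n_0$ we have $g(T^nx)\le L(T^n)g(x)$, with the Lipschitz constant taken in $X$. Hence $(g-\min_Ag)_+\in\mathcal F$. By minimality, $g$ is constant on $A$, and its value there is $\operatorname{diam}K$.

By DeMarr's lemma [4], the convex hull of a compact set $K$ of positive diameter contains a point with $g<\operatorname{diam}K$. So $K$ is a single point $y$, and $Ty=T^{n_0+1}y=y$. □
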